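# Limits of Individual Learning in Linear Quadratic Network Games with Random Links and Random Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast a single player can learn its equilibrium strategy in a repeated linear quadratic network game whose links and participants are drawn independently at every iteration. We consider $N$ players with strategy sets in the unit ball of $\mathbb R^n$, costs with curvature of order one, network strength $1\le|\alpha|\le N$, and a fixed margin in the spectral uniqueness condition. For a fixed population, we show that after a logarithmic burn-in, projected gradient play gives every player mean-square error $O(\min\{|\alpha|,|\alpha|^3/N\}/k)$ at iteration $k$. In the worst case, no learning rule beats this rate (capped at one), even if it observes all past networks. The bounds match up to constants when $n\ge\ln N$, and up to a factor $\ln N$ for every $n$. In particular, one player with a scalar strategy can need order $N/\ln N$ iterations where the average player needs $O(\ln N)$. For $|\alpha|\ge(\ln N)^3$, random participation alone causes the same slowdown, up to a logarithm. Finally, we show that the best $\epsilon$-Nash guarantee for a stage game that is uniform over the cost parameters has order $|\alpha|\sqrt{\ln(1/\delta)/N}$, for failure probabilities $e^{-N}\le\delta\le1/11$.

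## I. INTRODUCTION

Sellers on a platform, firms in a supply chain and users of a shared channel rarely face the same partners twice. They adjust their decisions using feedback from a network that keeps changing. Al Taha, Rokade and Parise [1] modeled this as a linear quadratic (LQ) game over a randomly redrawn network. They proved that gradient play converges to the equilibrium of the expected network, and that this equilibrium is approximately optimal in each stage game with high probability.

A participant in such a system cares about the accuracy of its own strategy. One might expect this to follow from accuracy on average, since a player with many neighbors should see their independent errors cancel. We show that strategy constraints can prevent this cancellation. A constant fraction of the error allowed for the entire population can then fall on one player, whatever learning rule is used.

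### A. Main contributions

Under a fixed spectral margin (Assumption 2), we identify

$$\Phi:=\min\{|\alpha|,\ |\alpha|^3/N\}\tag{1}$$

as the quantity that governs individual learning.

1. After $O(\ln N)$ iterations, gradient play with suitable step sizes has individual mean-square error $O(\Phi/k)$.
2. For large $N$ and $k\ge\ln N$, every learning rule has worst-case error at least a constant times $\min\{1,\Phi/k\}$ if $n\ge\ln N$, and $\min\{1,\Phi/(k\ln N)\}$ for any $n$. The worst-case rate thus switches from improving to deteriorating with $N$ near $|\alpha|=N^{1/3}$.
3. Constraints cause the slowdown. We give scalar games in which deleting them lowers the mean-square error of one player by a factor of order $N/\ln N$.
4. For $|\alpha|\ge(\ln N)^3$, the lower bound persists, up to a logarithm, when the network is fixed and known and only participation is random.

We also settle the order of the $\epsilon$-Nash guarantee of [1] under that paper's own assumptions. Its factor $\sqrt{n\ln(2nN/\delta)}$ can be replaced by a constant times $\sqrt{\ln(1/\delta)}$. For $e^{-N}\le\delta\le1/11$, no profile chosen before the network is drawn has a better guarantee that is uniform over the cost parameters.

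### B. Related works

The closest work on *rates in time-varying network games* is the sequel [2] to [1]. For general smooth strongly monotone costs, it bounds the mean-square error of the whole profile by $O(N/k)$, and its $\epsilon$-Nash guarantee keeps the factor $\sqrt{n\ln(nN/\delta)}$. These are upper bounds. For LQ games with fixed $\alpha$ and a fixed population, our bounds are $O(1/k)$ for the profile and $O(1/(Nk))$ for each player. The concentration argument in [1] goes back to the study of sampled network games in [3].

In *constrained stochastic approximation*, asymptotic optimality is established in [4], [5] for a fixed problem whose solution responds smoothly to perturbations. Our question concerns growing $N$, and our hard games have many players near a point where their best response is not smooth.

Our lower bound uses moment matching, a method developed for *nonsmooth functional estimation* by Lepski, Nemirovski and Spokoiny [6] and by Cai and Low [7]. The priors in our scalar case are those of [7], and Lemma 3 is a Bernoulli version of their Gaussian calculation. Koltchinskii and Zhilova [8] show that the hardest Lipschitz functional of a Gaussian mean is as hard to estimate as the whole mean. That result does not apply directly here, because the functional must be the equilibrium of a game with nonnegative links, a spectral bound and separate strategy sets. The work in this paper is to build such games at every network strength, to remove the logarithmic loss when $n\ge\ln N$, and to prove the matching upper bound.

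### C. Paper organization

Section II recalls the model. Section III treats a fixed population, and Section IV treats random participation. Section V concludes. All proofs are in the Appendix.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $x_+:=\max\{x,0\}$. The symbols $\mathbb I$, $\mathbf 1$ and $e_l$ denote the identity matrix, the all-ones vector and the $l$th basis vector.

## II. RECAP ON LINEAR QUADRATIC GAMES OVER RANDOM NETWORKS

### A. Stage game

Player $i\in\{1,\dots,N\}$, with $N\ge2$, chooses $s_i\in\mathcal S_i\subseteq\mathbb R^n$. On a network $H\in[0,1]^{N\times N}$ with zero diagonal, its cost is

$$J_i(s_i,s_{-i},H)=\tfrac12s_i^\top Q_is_i-s_i^\top\Big(\theta_i+\frac\alpha N\sum_jH_{ij}s_j\Big),$$

where $Q_i=Q_i^\top\succ0$. We set $Q:=\mathrm{diag}(Q_1,\dots,Q_N)$, $F_i:=\nabla_{s_i}J_i$ and $\gamma:=|\alpha|/N$.

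The network at iteration $k$ is $H^k=A^kP^k$. The link weights $A^k_{ij}\in[0,1]$ have means $\bar A_{ij}$, and $A^k_{ii}=0$. The diagonal matrix $P^k$ has Bernoulli entries with means $\bar P_{ii}>0$, which record who participates. All entries are mutually independent, and their laws do not depend on $k$. The expected network is $\bar H:=\bar A\bar P$.

**Assumption 1 (Equilibrium uniqueness [1]).** Each $\mathcal S_i$ is nonempty, convex, compact and contained in the centered ball of radius $s_{\max}$. Moreover, $\lambda_{\min}(Q)>\gamma\|\bar H\|$.

Under this assumption, the game over $\bar H$ has a unique Nash equilibrium $\bar s$. It satisfies

$$\bar s_i=\Pi_{\mathcal S_i}[\bar s_i-tF_i(\bar s,\bar H)]\qquad\text{for all }t\ge0.\tag{2}$$

### B. Learning dynamics in repeated games

Projected gradient play starts from a feasible profile and follows

$$s_i^{k+1}=\Pi_{\mathcal S_i}\Big[s_i^k-\tau^k\frac{P^k_{ii}}{\bar P_{ii}}F_i(s^k,H^k)\Big].\tag{3}$$

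It is shown in [1] that $s^k\to\bar s$ almost surely when $\sum_k\tau^k=\infty$ and $\sum_k(\tau^k)^2<\infty$. It is also shown there that, with probability at least $1-\delta$, the profile $\bar s$ is an $\epsilon$-Nash equilibrium of a given stage game (no player gains more than $\epsilon$ by deviating), with

$$\epsilon=2|\alpha|s_{\max}^2\sqrt{\frac{n\ln(2nN/\delta)}{2N}}.\tag{4}$$

To discuss rates, we fix units and exclude slowdowns due to poor conditioning.

**Assumption 2 (Uniform margin).** Assumption 1 holds with $s_{\max}=1$ and $1\le|\alpha|\le N$. For constants $\kappa\ge1$, $0<\rho<1$ and $0<p\le1$,

$$\mathbb I\preceq Q_i\preceq\kappa\mathbb I,\qquad\gamma\|\bar H\|\le\rho,\qquad\bar P_{ii}\ge p.$$

The average expected degree is then at most $N/|\alpha|$. Bounded $|\alpha|$ allows dense networks of weak links. The choice $|\alpha|=N$ describes sparse networks in which a single link can have an effect of order one.

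## III. GAMES OVER TIME-VARYING NETWORKS

Throughout this section the population is fixed, so that $P^k=\mathbb I$ and $p=1$.

### A. Motivating example

**Example 1 (Three-tier market).** Let $n=1$, $Q=\mathbb I$ and $\alpha=N=2m+1$, and let all strategy sets be $[0,1]$. There are $m$ suppliers, each of whom plays $1$. Retailer $j$ has $\theta_j=-1/4$ and is linked to its own supplier, with weight $1/2$, with probability $q_j$. Player 1 is a platform with $\theta_1=0$ and a fixed link of weight $1/(2\sqrt m)$ from each retailer. The spectral condition holds with $\rho=1/2$, and

$$\bar s_1=\min\Big\{1,\ \frac1{4\sqrt m}\sum_{j=1}^m\big(q_j-\tfrac12\big)_+\Big\}.$$

Suppose that every $q_j$ equals $1/2$ and is estimated by its frequency over $k$ days. Without the positive parts, the errors in the sum would largely cancel. With them, every term has an upward bias of order $k^{-1/2}$, and the platform's error has order $\min\{1,\sqrt{m/k}\}$.

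This shows only that one estimator is biased. We next show that in games of this form, no correction can remove more than a logarithmic factor.

### B. Learning dynamics

We use a standard two-phase step size. Let $\mu:=(1-\rho^2)/4$. Given $h\in(0,1]$, set

$$K:=\Big\lceil\frac{2\ln N}{\mu h}\Big\rceil,\qquad\tau^k:=\frac{2}{2/h+\mu(k-K)_+}.\tag{5}$$

This sequence meets the conditions of [1].

**Proposition 1.** Suppose that Assumption 2 holds, and run (3) with (5) and $h=\mu p/(2\kappa^2)$. There is a constant $C$, depending only on $\kappa,\rho,p$, such that for all $k\ge2K$,

$$\mathrm E\|s^k-\bar s\|^2\le\frac{C|\alpha|}k,\qquad\max_i\mathrm E\|s_i^k-\bar s_i\|^2\le\frac{C\Phi}k.$$

For $|\alpha|\ge\sqrt N$, the bound for one player equals the bound for the sum over all players. Our main result shows that this is not a weakness of the analysis or of the algorithm.

**Definition 1 (Learning rule).** Given a family of games and an iteration $k$, a learning rule is a possibly randomized map from the history $(A^t,P^t)_{t<k}$ to an estimate $\hat s_1\in\mathbb R^n$. It may depend on the family, but not on which member is being played.

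When the members share their costs and strategy sets, this definition covers gradient play with any step sizes, as well as centralized estimators with unlimited computing power.

**Proposition 2.** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge1$, $1\le|\alpha|\le N$ and $k\ge\ln N$, and set $n_*:=\min\{n,\ln N\}$. There is a family of games that satisfy Assumption 2 with $Q=\mathbb I$ and $\rho=1/2$, and differ only in their link probabilities, such that every learning rule satisfies

$$\mathbb P\Big(\|\hat s_1-\bar s_1\|^2\ge c\min\Big\{1,\ \frac{n_*}{\ln N}\cdot\frac\Phi k\Big\}\Big)\ge\frac14\tag{6}$$

on some member of the family. The links into player 1 are deterministic and are the same in all members.

Hence, for $\rho\ge1/2$, $N\ge N_0$, $n\ge\ln N$ and $k\ge2K$, the minimax individual mean-square error has order exactly $\min\{1,\Phi/k\}$, and gradient play attains it. As usual for minimax bounds, the hard family depends on $k$.

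Without constraints, the error of a player is controlled by the largest single noise variance.

**Proposition 3.** Let $Q=\mathbb I$, $\mathcal S_i=\mathbb R^n$, $\gamma\|\bar A\|\le\rho<1$ and $\|s^0-\bar s\|^2\le N$. Let $v\ge1/N$ satisfy

$$\gamma^2\sum_j\mathrm{Var}(A^k_{ij})\,(1+\|\bar s_j\|^2)\le v\qquad\text{for all }i.$$

Then (3), with (5) and $h=\mu/(2+2v)$, satisfies $\max_i\mathrm E\|s_i^k-\bar s_i\|^2\le32v/(\mu^2k)$ for all $k\ge2K$.

The three propositions give the following separation.

**Corollary 1.** Let $n=1$, $\alpha=N$ and $k=\lfloor N/\ln N\rfloor$, with $N$ large. For absolute constants $c,C>0$, the family of Proposition 2 has these properties at iteration $k$.

1. Every learning rule has $|\hat s_1-\bar s_1|\ge c$ with probability at least $1/4$ on some member.
2. On every member, gradient play as in Proposition 1 has mean-square error at most $C\ln N/N$ on average over the players.
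3. If the strategy sets are replaced by $\mathbb R$, gradient play as in Proposition 3, started at zero, gives every player mean-square error at most $C\ln N/N$ relative to the new equilibrium.

### C. Approximate equilibria of the stage games

We now turn to the quality of the limit $\bar s$. The next result does not use Assumption 2.

**Proposition 4.** Let $0<\delta\le1/11$, and set $\epsilon_*:=|\alpha|s_{\max}^2\sqrt{\ln(1/\delta)/N}$.

1. Under Assumption 1, $\bar s$ is a $7\epsilon_*$-Nash equilibrium of any given stage game with probability at least $1-\delta$.
2. Let $\delta\ge e^{-N}$, $\alpha\ne0$ and $s_{\max}>0$. There is a game with $n=1$ satisfying Assumption 1 in which every feasible profile chosen independently of $H^k$ fails to be an $(\epsilon_*/300)$-Nash equilibrium of stage $k$ with probability greater than $\delta$.

Part 1 covers all players at once but has no factor $\ln N$. The reason is that many noisy players make $\|\bar H\|$ large, and Assumption 1 then forces enough curvature to make deviations unprofitable. Part 2 uses $\lambda_{\min}(Q)=|\alpha|/\sqrt N$, so it concerns guarantees that, like (4), do not depend on $Q$.

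## IV. GAMES OVER DYNAMIC POPULATION

We now allow players to be absent. The upper bounds keep their form, and absences alone produce the lower bounds.

**Proposition 5.**

1. Proposition 1 and part 1 of Proposition 4 hold for dynamic populations.
2. Let $(\ln N)^3\le|\alpha|\le N$. Proposition 2 holds with $n_*:=\min\{n,\ln N,N/|\alpha|\}$ for a family in which $A^k$ is one fixed, known matrix. The members differ only in their participation probabilities, which are all at least $1/4$. Every realized network satisfies $\gamma\|H^k\|\le1/2$.
3. Part 2 of Proposition 4 holds for a game with deterministic $A^k$ and random participation.

The slowdown therefore needs neither rarely active players nor ill-posed stage games.

## V. CONCLUSIONS

Under a fixed spectral margin, gradient play learns individual equilibrium strategies at the best worst-case rate, up to at most a logarithm. This rate improves with the population size when $\alpha$ is fixed, and deteriorates polynomially in sparse networks with a hub. The uniform stage-game guarantee of [1] has the right power of $N$, but its dependence on $n$ and $\ln N$ can be removed.

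Two logarithmic gaps remain open. The bounds of Propositions 1 and 2 differ by a factor $\ln N/n$ when $n<\ln N$. When participation is the only source of randomness, a gap of at most $\ln N$ also remains for $|\alpha|>N/\ln N$.

## APPENDIX

Throughout, $d_i:=\sum_j\bar H_{ij}$ and $R:=\min\{1,\alpha^2/N\}$, so that $\Phi=|\alpha|R$. Since $H^k_{ij}\in[0,1]$, we have $\mathrm{Var}(H^k_{ij})\le\bar H_{ij}$. The entries of any one row of $H^k$ are independent.

### A. Proof of Proposition 1

**Lemma 1.** Let $\tau^k$ be as in (5), and let $u_k,V\ge0$ satisfy $u_{k+1}\le(1-\mu\tau^k)u_k+V(\tau^k)^2$. Then, for $k\ge2K$,

$$u_k\le\frac1k\Big(\frac{8V}{\mu^2}+\frac{4u_0}{\mu hN^2}\Big).$$

*Proof.* The constant-step phase gives $u_K\le u_0/N^2+Vh/\mu$. Set $Z:=4V/\mu^2+2u_0/(\mu hN^2)$. For $k\ge K$, set $j:=k-K+2/(\mu h)\ge2$, so that $\tau^k=2/(\mu j)$. The bound $u_k\le Z/j$ holds at $k=K$. It propagates because

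$$\Big(1-\frac2j\Big)\frac Zj+\frac Z{j^2}\le\frac Z{j+1}.$$

Finally, $j\ge k/2$ when $k\ge2K$. ∎

We prove the proposition for general $p$. Dropping the index $k$, write $x_i:=s_i^k-\bar s_i$, $\pi_i:=P^k_{ii}/\bar P_{ii}$, and

$$y_i:=\frac\alpha N\sum_j\bar H_{ij}x_j,\qquad w_i:=\frac\alpha N\sum_j(H^k_{ij}-\bar H_{ij})s_j^k.$$

Apply (2) with $t=\tau\pi_i$. Since projections are nonexpansive,

$$\|s_i^{k+1}-\bar s_i\|\le\|x_i-\tau\pi_i(Q_ix_i-y_i-w_i)\|.$$

Let $\mathrm E_k$ denote expectation given the past. There are no self-loops, so $\pi_i$ and $w_i$ are conditionally independent. Moreover,

$$\mathrm E_k\pi_i=1,\qquad\mathrm E_k\pi_i^2\le1/p,\qquad\mathrm E_kw_i=0,\qquad\mathrm E_k\|w_i\|^2\le\gamma^2d_i.$$

Using $2x_i^\top y_i\le\|x_i\|^2+\|y_i\|^2$ and $2\kappa^2\tau/p\le\mu$, we obtain

$$\begin{aligned}\mathrm E_k\|s_i^{k+1}-\bar s_i\|^2&\le\|x_i\|^2-2\tau x_i^\top(Q_ix_i-y_i)+\frac{\tau^2}p\big(\|Q_ix_i-y_i\|^2+\gamma^2d_i\big)\\&\le\big(1-(1-\mu)\tau\big)\|x_i\|^2+(1+\mu)\tau\|y_i\|^2+\frac{\tau^2\gamma^2d_i}p.\end{aligned}\tag{7}$$

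*The whole profile.* We have $\sum_i\|y_i\|^2\le\rho^2\|x\|^2$ and $\gamma^2\sum_id_i\le\gamma^2N\|\bar H\|\le|\alpha|$. Also $1-\mu-(1+\mu)\rho^2\ge2\mu$. Summing (7), we see that $E_k:=\mathrm E\|s^k-\bar s\|^2$ satisfies

$$E_{k+1}\le(1-2\mu\tau)E_k+\tau^2|\alpha|/p.\tag{8}$$

Since $E_0\le4N$, Lemma 1 gives the first bound.

*One player.* Each row of $\gamma\bar H$ has squared norm at most $\min\{\rho^2,\gamma^2N\}\le R$. By the Cauchy–Schwarz inequality and $R\ge1/N$,

$$\|y_i\|^2\le R\|x\|^2,\qquad\gamma^2d_i\le|\alpha|\sqrt{R/N}\le\Phi.$$

By (7), the quantity $u_k:=\mathrm E\|s_i^k-\bar s_i\|^2$ therefore satisfies

$$u_{k+1}\le(1-\mu\tau)u_k+2\tau RE_k+\tau^2\Phi/p.$$

Set $W_k:=u_k+(2R/\mu)E_k$. Combining the last inequality with (8) gives

$$W_{k+1}\le(1-\mu\tau)W_k+\frac{3\Phi}{\mu p}\tau^2.$$

Since $W_0\le12N\Phi/\mu$, Lemma 1 gives the second bound. ∎

### B. Auxiliary lemmas for the lower bound

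We say that two probability measures *match to degree $D$* if they give the same integral to every polynomial of total degree at most $D$.

**Lemma 2.**

(a) For integers $1\le r\le D$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]^r$ that match to degree $D$ and whose supports are at distance at least $\sigma:=r^{3/2}/(12D)$.

(b) For all large even $D$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that match to degree $D$ and satisfy $\int\xi_+\,d(\nu_1-\nu_0)\ge1/(4D)$.

*Proof.* (a) Let $T$ be a maximal subset of the cube with pairwise distances at least $\sigma$. The balls of radius $\sigma$ around its points cover the cube, and each has volume at most $(2\pi e/r)^{r/2}\sigma^r$. Hence

$$|T|\ge\Big(\frac{24D}{\sqrt{2\pi e}\,r}\Big)^r>\Big(\frac{2eD}r\Big)^r\ge\binom{D+r}r.$$

The last number is the dimension of the space of polynomials of degree at most $D$. Some nonzero signed measure on $T$ therefore annihilates this space. Its positive and negative parts have equal mass and disjoint supports. Normalizing them gives $\nu_0$ and $\nu_1$.

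(b) By [7, Lemma 1], for even $D$ there are measures that match to degree $D$ with $\int|\xi|\,d(\nu_1-\nu_0)=2\delta_D$. Here $\delta_D$ is the error of the best uniform approximation of $|\xi|$ on $[-1,1]$ by polynomials of degree at most $D$. Bernstein's theorem, recalled in [7], gives $D\delta_D\to0.280\ldots$. The claim follows from $\xi_+=(|\xi|+\xi)/2$. ∎

**Lemma 3.** Let $q,\eta\in(0,1/2]$. For $\xi\in[-1,1]^r$, let $\mathsf P_\xi$ be the law of $rL$ independent Bernoulli variables, of which $L$ have mean $q(1+\eta\xi_l)$ for each $l$. Suppose that $\nu_0,\nu_1$ match to degree $D$ and that $rLq\eta^2\le D/16$. Then the mixtures $\int\mathsf P_\xi\,d\nu_0$ and $\int\mathsf P_\xi\,d\nu_1$ are within total variation distance $e^{-D/2}$.

*Proof.* Let $\ell_\xi:=d\mathsf P_\xi/d\mathsf P_0$ and $\beta:=q\eta^2/(1-q)$, so that $rL\beta\le D/8$. With expectations under $\mathsf P_0$, direct computation gives

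$$\mathrm E[\ell_\xi\ell_{\xi'}]=\prod_{l=1}^r(1+\beta\xi_l\xi'_l)^L.$$

Expand this product of $rL$ factors, and integrate both $\xi$ and $\xi'$ against $\nu_1-\nu_0$. A subset of $j$ factors contributes $\beta^j$ times the squared integral of a monomial of degree $j$. This contribution is zero for $j\le D$ and at most $4\beta^j$ otherwise. Thus

$$\mathrm E\Big(\int\ell_\xi\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>D}\binom{rL}j\beta^j\le4\sum_{j>D}\Big(\frac e8\Big)^j\le4e^{-D}.$$

The total variation distance is at most half the square root of the left-hand side. ∎

The next lemma shows that, with two extra coordinates, a best response can evaluate an arbitrary Lipschitz function.

**Lemma 4.** Let $X$ be a nonempty finite subset of the unit ball of $\mathbb R^r$, and let $g:X\to[0,1/2]$ be $\frac14$-Lipschitz. There is a polytope $\mathcal C$ in the unit ball of $\mathbb R^{r+2}$ such that

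$$e_{r+1}^\top\Pi_{\mathcal C}[(z,0,2)]=g(z)\qquad\text{for all }z\in X.$$

*Proof.* Define

$$u(z):=\sqrt{4+\|z\|^2/4-g(z)^2}\in[\tfrac32,\tfrac52],\qquad\psi(z):=\big(z/2,\ g(z),\ 2-u(z)\big).$$

Let $\mathcal C$ be the convex hull of $\psi(X)$. It lies in the unit ball because $\|\psi(z)\|^2\le3/4$.

For $z,z'\in X$, write $g,g',u,u'$ for the corresponding values. We have $|u^2-u'^2|\le\frac34\|z-z'\|$ and $u+u'\ge3$, so $|u-u'|\le\frac14\|z-z'\|$. Also $\|z\|^2/4-g^2-u^2=-4$ for every $z$. The identity $2a^\top(a'-a)=\|a'\|^2-\|a\|^2-\|a'-a\|^2$ then gives

$$\begin{aligned}2\big((z,0,2)-\psi(z)\big)^\top\big(\psi(z')-\psi(z)\big)&=\tfrac12z^\top(z'-z)-2g(g'-g)-2u(u'-u)\\&=-\tfrac14\|z'-z\|^2+(g'-g)^2+(u'-u)^2\le0.\end{aligned}$$

By linearity, the inequality holds with any point of $\mathcal C$ in place of $\psi(z')$. Hence $\Pi_{\mathcal C}[(z,0,2)]=\psi(z)$. ∎

### C. Proof of Proposition 2

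We take $\alpha>0$ and treat the other sign at the end. Since $Q=\mathbb I$, the equilibrium satisfies $\bar s_i=\Pi_{\mathcal S_i}[\theta_i+\gamma\sum_j\bar H_{ij}\bar s_j]$.

*Step 1: Parameters.* Set

$$D:=2\lceil2\ln N\rceil\le6\ln N,\qquad\eta^2:=\frac{\gamma D}{24k}\le\frac14.$$

If $n_*<3$, take $r=1$ and the priors of Lemma 2(b). We call this the scalar case. Otherwise take $r=\lfloor n_*\rfloor-2$ and the priors of Lemma 2(a). We call this the vector case. In both cases, $n_*/4\le r\le n_*$.

*Step 2: Anchors and followers.* The players are anchors, followers, and player 1. Any remaining players are isolated, with $\theta_i=0$ and the unit ball as strategy set.

An anchor of type $l\in\{1,\dots,r\}$ has no incoming links, has $\theta_i=e_l$, and has the unit ball as strategy set. It therefore plays $e_l$ at equilibrium. The $m$ followers form $B$ groups of equal size. Group $b$ has a hidden parameter $\xi_b\in[-1,1]^r$, and these parameters index the family.

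For this proposition, take

$$B=m=\lfloor N/3\rfloor,\qquad d=\lfloor N/(3r)\rfloor,\qquad q=1/(2\alpha).$$

There are $d$ anchors of each type. The link into follower $b$ from each anchor of type $l$ is Bernoulli with mean $q(1+\eta\xi_{b,l})$. The remaining steps use only the following four properties.

* **(P1)** There are at most $N/3$ anchors, $N/6\le m\le N/3$, and $B\ge(\ln N)^3/6$.
* **(P2)** For a follower $i$ in group $b$, the vector $\gamma\sum_j\bar H_{ij}\bar s_j$ equals $a(\mathbf 1+\eta\xi_b)$, padded with zeros, where $\frac1{12r}\le a\le\frac1{6r}$.
* **(P3)** The anchor-to-follower block of $\gamma\bar H$ has norm at most $1/2$.
* **(P4)** The random part of the history consists of $B$ independent pieces. Piece $b$ has the law $\mathsf P_{\xi_b}$ of Lemma 3 with $L=kd$, and $rdq\le1/(2\gamma)$.

Property (P1) holds for large $N$. Property (P2) holds with $a=\gamma dq=d/(2N)$. The norm in (P3) is at most $\frac32\gamma q\sqrt{mrd}\le1/4$. Finally, $rdq\le1/(6\gamma)$, which gives (P4).

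*Step 3: Strategy sets of the followers.* In the scalar case, each follower has $\mathcal S_i=[0,1]e_1$ and $\theta_i=-ae_1$. Put $e_*:=e_1$ and $f(\xi):=a\eta\xi_+$.

In the vector case, let $X:=a\eta(\operatorname{supp}\nu_0\cup\operatorname{supp}\nu_1)$, which lies in the unit ball. Let $g=0$ on the part coming from $\nu_0$, and $g=a\eta\sigma/4$ on the part coming from $\nu_1$. The two parts are at distance at least $a\eta\sigma$, so $g$ is $\frac14$-Lipschitz and at most $1/2$. Give each follower the set $\mathcal C$ of Lemma 4 and $\theta_i=(-a\mathbf 1,0,2)$, both padded with zeros. Put $e_*:=e_{r+1}$ and $f(\xi):=g(a\eta\xi)$.

We restrict each $\xi_b$ to the union of the two supports. In both cases, a follower in group $b$ then has $e_*^\top\bar s_i=f(\xi_b)$. Lemma 2 and (P2) give

$$\varphi:=\int f\,d(\nu_1-\nu_0)\ge\frac{\eta\sqrt r}{576D}.\tag{9}$$

*Step 4: The hub.* Player 1 has a deterministic link of weight $\omega:=\sqrt{R/N}/(2\gamma)\le1/2$ from each follower. Its row of $\gamma\bar H$ has norm $\gamma\omega\sqrt m\le1/2$. These entries share no row or column with the block in (P3). Therefore $\gamma\|\bar H\|\le1/2$.

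Let $G:=\gamma\omega m\ge\sqrt{RN}/12$ and $Y:=(G/B)\sum_bf(\xi_b)$. Under hypothesis $\iota\in\{0,1\}$, draw the $\xi_b$ independently from $\nu_\iota$, and let $M_\iota$ be the mean of $Y$. Set

$$\mathcal S_1:=[-1,1]e_*,\qquad\theta_1:=-\tfrac12(M_0+M_1)e_*.$$

Then $e_*^\top\bar s_1$ is the projection of $Y-\frac12(M_0+M_1)$ onto $[-1,1]$. All costs and strategy sets are common to the family, and Assumption 2 holds. By (9), the gap $\Delta:=M_1-M_0=G\varphi$ satisfies

$$\Delta^2\ge\frac{RN}{144}\cdot\frac{\gamma D}{24k}\cdot\frac r{576^2D^2}\ge c_1\frac{n_*}{\ln N}\cdot\frac\Phi k\tag{10}$$

for an absolute constant $c_1>0$.

In the vector case, $Y=M_\iota$ surely under hypothesis $\iota$. In the scalar case, $0\le f\le a\eta\le4D\varphi$, so $\mathrm{Var}(Y)\le16D^2\Delta^2/B$. Chebyshev's inequality and (P1) then give, for large $N$,

$$\mathbb P(|Y-M_\iota|>\Delta/4)\le256D^2/B\le1/8.$$

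In both cases, with probability at least $7/8$, we have $e_*^\top\bar s_1\ge\min\{1,\Delta/4\}$ under hypothesis 1, and $e_*^\top\bar s_1\le-\min\{1,\Delta/4\}$ under hypothesis 0.

*Step 5: The hypotheses cannot be distinguished.* By (P4), $rLq\eta^2\le D/48$. By Lemma 3 and independence of the groups, the laws of the history under the two hypotheses are within total variation distance $Be^{-D/2}\le1/N$.

Given a learning rule, consider the test that selects hypothesis 1 when $e_*^\top\hat s_1>0$. Its two error probabilities sum to at least $1-1/N\ge3/4$. Under one hypothesis, it therefore errs with probability at least $3/8$. By Step 4, under that hypothesis,

$$\mathbb P\big(\|\hat s_1-\bar s_1\|\ge\min\{1,\Delta/4\}\big)\ge\tfrac38-\tfrac18=\tfrac14.$$

This probability is an average over members of the family, so the bound holds for some member. With (10), this proves (6).

For $\alpha<0$, use the construction for $|\alpha|$ and replace $(\mathcal S_i,\theta_i)$ by $(-\mathcal S_i,-\theta_i)$ for every follower. The followers' equilibrium strategies change sign, and $\bar s_1$ is unchanged. ∎

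### D. Proof of Proposition 3

Let $x^k:=s^k-\bar s$, and let $w^k$ be the noise defined in Appendix A. Then

$$x^{k+1}=(T_k\otimes\mathbb I)x^k+\tau^kw^k,\qquad T_k:=(1-\tau^k)\mathbb I+\tau^k\frac\alpha N\bar A.$$

The matrices $T_k$ are deterministic, and $\|T_k\|^2\le1-(1-\rho)\tau^k\le1-2\mu\tau^k$.

The vectors $w_j^t$ have mean zero and are uncorrelated for distinct pairs $(t,j)$, because they are martingale differences and the rows of $A^t$ are independent. With $u_t:=\max_i\mathrm E\|x_i^t\|^2$, we have $\mathrm E\|w_j^t\|^2\le2v(1+u_t)$.

Unroll the recursion, and bound the norm of a row of each matrix product by the norm of that product. With $\beta_{t,k}:=\prod_{l=t}^{k-1}(1-2\mu\tau^l)$, this gives

$$u_k\le U_k:=\beta_{0,k}N+2v\sum_{t<k}\beta_{t+1,k}(\tau^t)^2(1+u_t).$$

Since $2v\tau^k\le\mu$,

$$U_{k+1}=(1-2\mu\tau^k)U_k+2v(\tau^k)^2(1+u_k)\le(1-\mu\tau^k)U_k+2v(\tau^k)^2.$$

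Lemma 1, with $U_0=N$ and $(1+v)/N\le2v$, gives the claim. ∎

### E. Proof of Corollary 1

Here $\Phi=N$ and $n_*=1$, and $k$ exceeds both burn-in times for large $N$. Parts 1 and 2 follow from Propositions 2 and 1, respectively.

For part 3, the only random links come from anchors, whose equilibrium strategies equal $1$. The sum defining $v$ is at most $3\gamma^2dq\le1/2$, so we may take $v=1$. In the unconstrained equilibrium, each follower has $|\bar s_i|\le a\eta\le1/12$, and $|\bar s_1|\le2Ga\eta\le\sqrt N/36$. Hence $\|\bar s\|^2\le N$, and Proposition 3 applies with $s^0=0$. ∎

### F. Proof of Proposition 4

By rescaling the strategies and $\theta$, we may assume that $s_{\max}=1$.

*Part 1.* We allow general $\bar P$. Let $\Lambda:=\|\bar H\|$. The claim is trivial if $\gamma\Lambda=0$, so assume otherwise. Put $z_i:=\sum_j(H^k_{ij}-\bar H_{ij})\bar s_j$.

Since $\bar s_i$ minimizes the expected cost over $\mathcal S_i$, a feasible deviation to $\bar s_i+y$ gains at most $\gamma\|y\|\|z_i\|-\lambda_{\min}(Q)\|y\|^2/2$ in the stage game. As $\|y\|\le2$ and $\lambda_{\min}(Q)>\gamma\Lambda$, this gain is at most

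$$\gamma\min\Big\{2\|z_i\|,\ \frac{\|z_i\|^2}{2\Lambda}\Big\}.\tag{11}$$

Let $u:=7\sqrt{\ln(1/\delta)}\ge10$, so that $7\epsilon_*=\gamma u\sqrt N$. Since $\|z_i\|\le N$, there is nothing to prove if $u\ge2\sqrt N$. Assume that $u<2\sqrt N$. By (11), player $i$ can gain more than $7\epsilon_*$ only if

$$\|z_i\|>t:=\max\Big\{\tfrac12u\sqrt N,\ \big(2\Lambda u\sqrt N\big)^{1/2}\Big\}.$$

We use the following consequence of [9, Theorem 3.4]. If independent centered Euclidean vectors have norms at most $1$, and their expected squared norms sum to at most $V$, then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2V+2t/3))$.

Players with $d_i=0$ have $z_i=0$ almost surely. For the others,

$$\mathbb P(\|z_i\|>t)\le2e^{-t^2/(4d_i)}+2e^{-3t/4}.$$

From $t^2\ge u^2N/8+\Lambda u\sqrt N$, $d_i\le N$ and $u<2\sqrt N$, we get

$$\frac{t^2}{4d_i}\ge\frac{u^2}{32}+\frac{\Lambda u\sqrt N}{4d_i},\qquad\frac{3t}4\ge\frac{u^2}{32}+\frac{3u\sqrt N}{16}.$$

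Now use $e^{-x}\le x^{-2}$ for $x>0$, together with $\sum_id_i^2=\|\bar H\mathbf 1\|^2\le N\Lambda^2$:

$$\sum_i\mathbb P(\|z_i\|>t)\le2e^{-u^2/32}\Big(\frac{16\sum_id_i^2}{\Lambda^2u^2N}+\frac{256}{9u^2}\Big)\le\frac{89}{u^2}e^{-u^2/32}\le\delta.$$

*Part 2.* Let $b:=\lfloor\ln(1/\delta)/\ln11\rfloor$ and $\ell:=\lfloor(N-1)/b\rfloor$. Then $1\le b\le N/2$, $b\ge\ln(1/\delta)/5$ and $\ell\ge N/(4b)$.

Take $Q_i=\gamma\sqrt N$ for all $i$, $\mathcal S_1=[-1,1]$, and $\mathcal S_i=\{1\}$ with $\theta_i=0$ for $i>1$. The only links are $b\ell$ Bernoulli$(1/2)$ links into player 1. Then $\|\bar H\|\le\sqrt N/2$, so Assumption 1 holds. With $\theta_1=-\alpha b\ell/(2N)$, the stage cost of player 1 is

$$\gamma\big(\tfrac12\sqrt N\,s_1^2-s_1Z\big),$$

where $2Z$ is a sum of $b\ell$ independent uniform signs.

A sum $S$ of $\ell$ such signs has $\mathrm ES^2=\ell$ and $\mathrm ES^4\le3\ell^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge\sqrt\ell/2)\ge3/32$. Splitting $2Z$ into $b$ such sums, we obtain

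$$\mathbb P\big(Z\ge\sqrt{bN}/8\big)\ge(3/32)^b>11^{-b}\ge\delta.$$

Condition on the chosen profile, and suppose by symmetry that $s_1\le0$. On the event above, the cost of player 1 is nonnegative, while playing $1/8$ costs at most $-\gamma\sqrt{bN}/128$. The gain is thus at least $|\alpha|\sqrt{b/N}/128>\epsilon_*/300$. ∎

### G. Proof of Proposition 5

Part 1 was proved in Appendices A and F.

For part 2, we use the new value of $n_*$ and change only the realization in Step 2 of Appendix C. Now $r\le n_*\le1/\gamma$. Take

$$d:=\Big\lfloor\frac1{\gamma r}\Big\rfloor,\qquad B:=\Big\lfloor\frac N{3rd}\Big\rfloor,\qquad q:=\frac12,$$

so that $1/(2\gamma)\le rd\le1/\gamma$. Each group has $rd$ followers and its own $rd$ anchors, $d$ of each type. Every follower has a fixed link of weight $1/3$ from every anchor of its group. An anchor of type $l$ in group $b$ participates with probability $(1+\eta\xi_{b,l})/2\in[1/4,3/4]$. All other players always participate.

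We have $B\ge|\alpha|/6\ge(\ln N)^3/6$ and $m=Brd\in[N/6,N/3]$, which gives (P1). Property (P2) holds with $a=\gamma d/6$. The anchor-to-follower part of $\gamma A^k$ is block diagonal, with norm $\gamma rd/3\le1/3$. Multiplying by $\bar P$ or $P^k$ cannot increase the norm, which gives (P3) and the bound on the realized networks. The participation records of the anchors give (P4). Steps 3 to 5 now apply unchanged.

For part 3, use the game of Appendix F with its $b\ell$ links fixed at weight $1$. Let the corresponding neighbors participate with probability $1/2$, and let all other players always participate. The law of $H^k$ is unchanged, so the same conclusion holds. ∎
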